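# Fault-Tolerant Turing Machine Simulation with Geometric-Offset Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang showed that a constant bit-size Transformer attending only at fixed geometric offsets can simulate a space-$s$ Turing machine with an $O(s)$ context window and $O(s^c)$ chain-of-thought tokens per step, for any $c>0$. One wrong token can destroy their simulation. We ask how many wrong tokens such sparse attention can survive, and show that with $K$ heads and a window of length $W$ the answer is $W^{1-\Theta(1/K)}$ per window. In particular, the same attention pattern achieves the same window and slowdown while an adversary overwrites $s^{1-c}$ tokens of its choice in every window, forever. The proof has two main ingredients. The first is a recursive speculate-and-verify simulation whose slowdown is far below its fault budget. The second is a finite-state memory that protects the program without a trusted clock or knowledge of position.

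## 1 Introduction

Transformers that generate a chain of thought (CoT) can simulate Turing machines (TMs) (Pérez et al., 2021; Merrill and Sabharwal, 2024). This remains true when the precision and the number of parameters are constant (Li and Wang, 2025a). Li and Wang (2025b) made the constant bit-size simulation efficient. Each head in their construction looks at one fixed offset, and the offsets form a geometric progression. Thus efficient universal computation does not require dense attention.

That conclusion assumes that every token comes out as intended. Sampling errors, edits and inserted text all break the assumption, and a fixed-offset model seems badly placed to recover. It sees a constant number of tokens at a time and does not know its position. Once the prompt leaves the window, it has no trusted copy of anything. This raises the following question.

> *How many corrupted tokens per window can a fixed-offset Transformer survive, and at what cost in window and CoT length?*

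**Table 1.** Bounded-window simulations of a TM with time $t$ and space $s$. The constant $c>0$ is arbitrary.

| Source | Precision | Window | Total CoT | Faults per window |
|---|---|---|---|---|
| Li and Wang (2025a) | $O(1)$ | $O(s)$ | $O(ts)$ | none |
| Li, Mao and Teng (2026) | $O(\log s)$ | $O(s)$ | $O(ts)$ | none |
| Li and Wang (2025b) | $O(1)$ | $O(s)$ | $O(ts^c)$ | none |
| **This work** | $O(1)$ | $O(s)$ | $O(ts^c)$ | $s^{1-c}$ |

### 1.1 Our contribution

A *fault* is a position whose token differs from the one the model would produce from the preceding tokens. Faults are unmarked, and an all-knowing adversary chooses their positions and values. Each token has a field, its *display*, which shows $0$, $1$ or blank.

**Theorem 1.** *There is an absolute constant $e$ with the following property. Let $K>e$, and let $M$ be a multi-tape TM with one-bit output, time $t(n)$ and space $s(n)$, where $n\le s\le t$. There is a constant bit-size Transformer with one layer and $K$ heads that uses a window $W=m^K=\Theta(s)$ and the offsets $m,m^2,\dots,m^K$. If it is started on the encoding of an input $x$, and every window contains at most $W^{1-e/K}$ faults, then:*

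1. *in every window, at most 1% of the tokens display $1-M(x)$;*
2. *in every window that begins after $O(t\,s^{e/K})$ steps, at least 99% of the tokens display $M(x)$.*

The encoding is a prompt of $W$ tokens. It depends on $x$ only through a linear error-correcting code applied to the initial configuration of $M$, laid out in queues.

Some such input and output conventions are necessary. A prompt token is read by at most $K+1$ later tokens, so $K+1$ faults can change an unencoded input bit. A single output token can simply be overwritten.

The exponent in Theorem 1 is optimal up to the value of $e$.

**Theorem 2.** *Consider a Transformer with window $W$, $L$ layers and $K$ heads in total, each attending at one fixed distance. Let $u,v$ be any two of its fault-free runs on prompts of equal length. Then there is a run that starts from the prompt of $u$, has $O(L\,W^{1-1/(K+1)})$ faults in every window, and eventually coincides with $v$. The implied constant is absolute.*

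Beyond this budget the model cannot remember even one bit, whatever its vocabulary, width or precision. At bounded depth, surviving a constant fraction of faults therefore takes $\Omega(\log W)$ offsets.

We prove Theorem 1 through an intermediate model, the *packet machine*. Its symbols have $m^{O(1)}$ bits, it has $m^{O(1)}$ arbitrary offsets, and it knows its position.

**Step 1: From TMs to packet machines.** Protecting each TM step against $B$ faults would cost at least $B$ tokens per step, and we want $B=s^{1-c}$. We instead compute short stretches of the run with little protection and verify them at the next larger scale (Theorem 3). An adversary can try to split the verifiers by placing a candidate at their acceptance threshold. We arrange that a split verdict is possible only when the candidate already decodes to the right answer, so a split counts as progress.

**Step 2: From packet machines to Transformers.** A finite rule must keep its program and clock in the same tokens that the adversary corrupts. We construct a rule with three offsets that recovers from any state and then takes approximate majorities. Copies of it at geometric dilations form a memory, which holds the program (Theorem 4).

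### 1.2 Other related works

**Adversarial faults in circuits.** The closest results concern circuits. Spielman (1996) computed on products of Reed–Solomon codes. Anshu et al. (2026) use higher products, decoded one direction at a time, to tolerate an almost linear number of adversarial errors per layer. Breuckmann, Golowich and Vazirani (2026) treat quantum circuits, and a later preprint (arXiv:2612.29299) reaches a constant fraction.

In a circuit, faults alter values but never the schedule of gates. Each logical step also takes at least a full layer, which is wider than the fault budget. Generating such a circuit token by token therefore gives neither our finite rule nor our slowdown.

**Random faults in homogeneous machines.** Cellular automata (Toom, 1980; Gács and Reif, 1988; Gács, 2001) and Turing machines (Çapuni and Gács, 2021) can work reliably when faults strike at random with a small constant probability. These guarantees are incomparable with ours, since they do not let the adversary choose the positions. Keeping addresses in the cells and repairing them along with the data is an idea from Gács's work.

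## 2 Preliminaries

Write $[m]=\{0,\dots,m-1\}$. For $E\subseteq\mathbb Z$, let $\|E\|_N$ be the largest number of elements of $E$ among $N$ consecutive integers. This quantity is subadditive and invariant under shifts.

Throughout, $K$ and the simulated machine are fixed, and $m$ is a sufficiently large power of two. Constants in $O(\cdot)$ may depend on $K$ and the machine. **The exponent in $\mathrm{poly}(m)$ never does.**

### 2.1 Geometric recurrences and Transformers

A *geometric recurrence of order $K$* is a map $F:\Sigma^{K+1}\to\Sigma$ on a finite alphabet, where neither $F$ nor $\Sigma$ depends on $m$. Put $W=m^K$. A *run* is any sequence $(v_i)_{i\ge -W}$ over $\Sigma$, and its first $W$ symbols are the *prompt*. A position $i\ge0$ is a fault unless
$$v_i=F(v_{i-1},v_{i-m},\dots,v_{i-m^K}).$$

**Fact 1** (Li and Wang, 2025b, Theorem 2 and its proof). *For $M$ as in Theorem 1 and any $K$, there is a geometric recurrence of order $K$ with the following property. Suppose $s\le m^K=O(s)$, and let the prompt hold the initial configuration of $M$ on $x$, laid out in queues. Then the fault-free run displays blank up to some position $O(tm)$ and displays $M(x)$ from then on.*

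Their simulation uses synchronous queues of lengths $m^a$ and $2m^a$ for $1\le a\le K$. A queue of length $m^a$ is a field read at offset $m^a$, a queue of length $2m^a$ is two such fields in series, and the control state is read at offset $1$.

We use the Transformer model of the same paper. It has hardmax attention and a relative positional vector $\mathsf{pos}(i-j)$ added to each key. The function $\mathsf{pos}$ may depend on the input length, while the learnable parameters may not.

**Fact 2.** *Every geometric recurrence of order $K$ is computed, on all contexts of length $W$, by a constant bit-size Transformer with one layer and $K$ heads.*

*Proof.* We follow their Theorem 3. Embed a token as its one-hot vector, a constant coordinate and $K$ empty slots. Head $a$ has zero key matrix and constant query $\mathbf e_a$. Set $\mathsf{pos}(m^a-1)=\mathbf e_a$, and set $\mathsf{pos}=\mathbf 0$ elsewhere. When token $i$ is produced, head $a$ selects token $i-m^a$ and copies it into slot $a$. The feed-forward network evaluates the finite table of $F$. ∎

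### 2.2 Packet machines

A *packet machine* of size $S$, reach $N$, drum length $D$ and drum width $w$ produces bit strings $z_0,z_1,\dots$, called packets, by the rule
$$z_j=\Phi\bigl(j\bmod T,\ (z_{j-\Delta})_{\Delta\in\mathcal D},\ \rho(z_{j-D})\bigr).$$
Here $\mathcal D\subseteq\{1,\dots,N\}$ and $T\le m^{3K}$. The Boolean circuit $\Phi$ has at most $S$ inputs, gates and outputs. The *drum symbol* $\rho(z)$ is a $w$-bit field of the packet $z$, and another field is its display.

The initial data are the packets at positions $-N,\dots,-1$ and the drum symbols at positions $-D,\dots,-1$. A fault is an index $j\ge0$ at which the rule is violated.

## 3 Step I: Fault-tolerant simulation of recurrences by packet machines

**Theorem 3.** *There is an absolute constant $e_0$ with the following property. Let $F$ be a geometric recurrence of order $K$ with $|\Sigma|$ a power of two. Let $1\le J<K$, let $m$ be a large power of $|\Sigma|$, and put*
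$$N=m^{J+1},\qquad \Lambda=m^K/N,\qquad D=m^K+N.$$
*There is a packet machine of size $m^{e_0}$, reach $N$, drum length $D$ and constant drum width that simulates $F$ in the following sense.*

*Let $v$ be a fault-free run of $F$ whose prompt displays blank. Start the machine with a linear encoding of that prompt on its drum, and divide its packets into epochs $0,1,\dots$ of length $3D$. Suppose that any $N$ consecutive packets include at most $m^{J-10}/\Lambda^2$ faults. Then all but an $O(1/m)$ fraction of any $N$ consecutive packets show the display of $v_{rm^J-1}$, where $r$ is the packet's epoch.*

The idea is to encode a stretch of $m^h$ symbols in an $h$-dimensional product code. To compute a stretch of $m^{h+1}$ symbols, we make $2m$ recursive attempts at its $m$ parts and test the results. The adversary must spoil $m$ attempts to stop us. Each level of recursion thus multiplies the fault budget by $m$ and the time by about $2m$.

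*Proof.* We describe the codes, the operations on them, the recursion and finally the use of the drum.

**Codes.** Regard $\Sigma$ as a field and $F$ as a polynomial of total degree at most $g$, where $g\ge1$. Let $q=\kappa m$, where $\kappa\ge 2g$ is a large constant power of $|\Sigma|$. Then $\Sigma\subseteq\mathbb F_q$. Identify $[q]$ with $\mathbb F_q$. We use three linear codes of length $q$:

- $C$ is the Reed–Solomon code of degree less than $m$, with its message in the coordinates $[m]$.
- $C_*$ is the Reed–Solomon code of degree less than $gm$.
- $C_{\rm bin}$ is a binary code of dimension $m$ that corrects a constant fraction of errors in polynomial time (Justesen, 1972). We extend its scalars to $\mathbb F_q$ and decode each binary coordinate separately.

The first two codes have distance greater than $q/2$. Fix a constant $\delta>0$ such that all three have polynomial-time decoders for $2\delta q$ errors.

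For $h\le J$, let $V_{h,r}=(v_{rm^h+i})_{i\in[m^h]}$, indexed by $[m]^h$ through base-$m$ digits, with the most significant digit last. Let $Y_{h,r}\in C^{\otimes h}$ be its encoding. The *context* of $(h,r)$ is the list
$$Y_{h,\,r-m^{a-h}},\qquad a=h,\dots,K.$$
The context determines $Y_{h,r}$.

**Tables and passes.** An *array* of dimension $h$ consists of $q^h$ consecutive packets, indexed by the points of $[q]^h$ in base-$q$ order. A *table* is one field of all the packets in an array. The distance between two tables is the fraction of points at which they differ. A table *decodes to* a codeword if their distance is less than $\delta^h$.

A *pass* produces a new array immediately after the old one. The new packet at a point reads the old packets on one axis-parallel line through that point. This uses the offsets $q^h+kq^a$ with $|k|<q$ and $0\le a<h$. Tables that are not being changed are copied, so a fault spoils one point of each.

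**Claim 1.** *Let $C'$ be one of the three codes, and let $L_1,\dots,L_h:C'\to\mathbb F_q^q$ be linear. If a table decodes to $Y\in (C')^{\otimes h}$, then $h$ passes with $f$ faults turn it into $(L_1\otimes\dots\otimes L_h)Y$ with $O(f)$ wrong points.*

*Proof.* Pass $a$ decodes every line in direction $a$ and applies $L_a$. Let $E_a$ be the set of wrong points after that pass, and let $X_a$ be its set of faults. A point of $E_a\setminus X_a$ has at least $2\delta q$ points of $E_{a-1}$ on its line.

Let $\Gamma_aE$ be the union of the lines in direction $a$ that contain at least $\delta q$ points of $E$. By induction,
$$E_a\subseteq \Gamma_a\cdots\Gamma_1E_0\ \cup\ Q_a,\qquad\text{where } Q_0=\emptyset,\quad Q_a=X_a\cup\Gamma_aQ_{a-1}.$$
A point of $\Gamma_h\cdots\Gamma_1E_0$ would require $|E_0|\ge(\delta q)^h$, so that set is empty. Since $|\Gamma_aE|\le|E|/\delta$, we have $|Q_h|=O(f)$. ∎

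We call this operation *cleaning* when every $L_a$ is the identity.

**Claim 2.** *There are constants $c_h,A_h>0$ with the following property. Let $\mu$ be the fraction of points that lie on an axis-parallel line where the table $Z$ is not in $C$. If $\mu\le c_h/q$, then $Z$ is within distance $A_h\mu$ of $C^{\otimes h}$.*

*Proof.* The case $h=0$ is trivial. For $h\ge1$, slice $Z$ by its last coordinate. Call a slice good if its own value of $\mu$ is at most four times that of $Z$. At most $q/4$ slices are bad.

By induction, each good slice $k$ is within $4A_{h-1}\mu$ of a codeword $Y_k$. Let $E$ be the set of these disagreements, so that $|E|\le4A_{h-1}\mu q^h$.

Call a line in direction $h$ regular if it avoids $E$ and $Z$ is in $C$ on it. If $c_h$ is small enough, the number of other lines is at most $\mu q^{h-1}+|E|<(q/2)^{h-1}$.

Take any linear relation $\sum\gamma_ky_k=0$ that holds among the good coordinates of $C$. The codeword $\sum\gamma_kY_k\in C^{\otimes(h-1)}$ vanishes at every regular line, so it is zero. Hence the $Y_k$ extend, by linear interpolation, to some $Y\in C^{\otimes h}$.

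Suppose that $Z$ is in $C$ on a line in direction $h$ but differs from $Y$ there. Then they differ at more than $q/2$ points, of which at least $q/4$ lie in $E$. So $Z$ and $Y$ differ at no more than $4|E|+\mu q^h$ points in total. ∎

**Testing a candidate.**

**Claim 3.** *There is a test of $O(1)$ passes that gives each point a verdict on a table $Z$. Suppose it is supplied with tables within $m^{-2}$ of the context of $(h,r)$ and suffers at most $m^{-7}q^h$ faults. Then all but an $O(m^{-4})$ fraction of the points*

- *accept, if $Z$ is within $m^{-5}$ of $Y_{h,r}$;*
- *reject, if $Z$ is farther than $m^{-2}$ from $Y_{h,r}$.*

*Proof.* First flag every point that lies on a line where $Z$ is not in $C$. Faults change an $O(qm^{-7})=O(m^{-6})$ fraction of these flags.

Next compute a *residual* table. To describe it, suppose that $Z$ is within $m^{-2}$ of the encoding of some message $U$. For $a<h$, let $U^{(a)}_i=U_{i-m^a}$, where negative indices refer to $V_{h,r-1}$. For $a\ge h$, let $U^{(a)}=V_{h,r-m^{a-h}}$. By induction on $i$,
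$$U=V_{h,r}\iff U-F(U^{(0)},\dots,U^{(K)})=0.$$

For $a<h$, split the subtraction of $m^a$ into cases according to the digit at which the borrow stops. One further case covers a borrow that runs into $V_{h,r-1}$. Each case acts on each digit separately. Thus $U^{(a)}$ is a sum of at most $h+1$ tensor-product maps applied to $U$ or $V_{h,r-1}$.

Claim 1 therefore gives the encodings of $U$ and of every $U^{(a)}$. Evaluating the polynomial above on them pointwise gives a codeword of $C_*^{\otimes h}$. Apply Claim 1 again, restricting each line to $[m]$ and re-encoding it in $C$. The result is within $O(m^{-7})$ of the encoding of $U-F(U^{(0)},\dots,U^{(K)})$. Flag its nonzero points as well.

If $Z$ is within $m^{-5}$ of $Y_{h,r}$, the flagged fraction is at most $hqm^{-5}+O(m^{-6})=O(m^{-4})$.

If $Z$ is farther than $m^{-2}$ from $Y_{h,r}$, there are two cases. It may be that far from every codeword, and then Claim 2 applies. Otherwise the residual is close to a nonzero codeword, which has relative weight at least $2^{-h}$. In both cases the flagged fraction is $\Omega(m^{-2})$.

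Finally, average the flags along each direction in turn. Represent a value after $a$ passes as a multiple of $q^{-a}$ in $[0,1]$. Averaging does not increase the total absolute error, and a fault adds at most $1$ to it. By Markov's inequality, all but a $2m^{-4}$ fraction of the points learn the flagged fraction to within $m^{-3}/2$. A point accepts if its value is below $m^{-3}$. ∎

**The recursion.**

**Claim 4.** *For $0\le h\le J$ there is a procedure $\mathrm{Solve}_h$ with a fixed schedule of $O(m^h)$ packets. Suppose it is given tables that decode to the context of $(h,r)$ and suffers fewer than $m^{h-8}$ faults. Then it returns a table within $\delta^h/2$ of $Y_{h,r}$.*

*Proof.* $\mathrm{Solve}_0$ applies $F$ once. Its hypotheses say that its inputs are exact and that it has no faults.

Now consider $\mathrm{Solve}_{h+1}$. It suffers fewer than $m^{h-7}\le m^{-7}q^h$ faults. Write $S_k=Y_{h,rm+k}$ for $-1\le k<m$. For $k\ge0$, this is slice $k$ of $Y_{h+1,r}$. The context of $(h,rm+k)$ consists of $S_{k-1}$ together with slice $k$ of each codeword in the context of $(h+1,r)$.

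The procedure first cleans its inputs. It then *folds* them into an array of dimension $h$, in which each packet collects a whole line in the last direction. All slices of the context then stay within $O(m^{-7})$ of their true values throughout the call.

The procedure keeps a list of candidate tables. Initially the list contains only $Z_0$, the copy of $S_{-1}$ taken from the context. It performs $2m$ rounds of the following steps.

1. Clean all candidates.
2. In parallel for all $k\in[m]$ and all candidates $Z_u,Z_{u'}$, run the test $(k,u,u')$. This is the test of Claim 3 for whether $Z_{u'}$ is $S_k$, with $Z_u$ supplied as $S_{k-1}$.
3. Each point finds a longest *chain* $u_{-1}=0,u_0,\dots,u_{k-1}$ such that it accepted every test $(i,u_{i-1},u_i)$. We call $k$ the length of the chain.
4. Call $\mathrm{Solve}_h$ and append its result to the list. A point whose chain has length $k<m$ supplies its entries of $Z_{u_{k-1}}$ and of slice $k$ of the context. Other points supply zeros.

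Afterwards it repeats steps 1–3. Each point with a chain of length $m$ encodes in $C$ its entries of $Z_{u_0},\dots,Z_{u_{m-1}}$, and the other points use zeros. These lines are *unfolded* into the output table of dimension $h+1$.

For the analysis, let $p\le m$ be the largest number such that, at the start of a round, each of $S_0,\dots,S_{p-1}$ has a candidate that decodes to it. Step 1 brings these candidates, and $Z_0$, within $O(m^{-7})$ of their codewords. They still decode in the next round, so $p$ never decreases.

Call a candidate *near* $S_k$ if it is within $m^{-2}$ of $S_k$ just after step 1. Claim 3 applies to every test $(k,u,u')$ with $Z_u$ near $S_{k-1}$. There are $O(m^3)$ tests and $O(m)$ candidates. Hence all but an $O(1/m)$ fraction of the points have the following properties:

- Every chain accepted at the point consists of candidates near $S_0,S_1,\dots$ in order.
- The point accepts a chain of length $p$.
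- The point's entries of all near candidates and of all context slices are correct.

Suppose that $p<m$. If some candidate is near $S_p$, it decodes to $S_p$ in the next round. Then $p$ increases, whatever the verdicts were.

If no candidate is near $S_p$, all the points just described find chains of length exactly $p$. The tables passed to $\mathrm{Solve}_h$ are then within $O(1/m)$ of the context of $(h,rm+p)$, so they decode to it. By induction, $p$ increases unless this call suffers at least $m^{h-8}$ faults.

Fewer than $m$ calls suffer that many faults. So $p=m$ after $2m$ rounds, and the output is within $O(1/m)\le\delta^{h+1}/2$ of $Y_{h+1,r}$. The length $T_h$ of $\mathrm{Solve}_h$ satisfies $T_{h+1}\le 2mT_h+O(m^{h+1})$, which gives $T_h=O(m^h)$. ∎

**The drum.** We store $V_{J,r}$ by its encoding in $C_{\rm bin}^{\otimes J}$, whose entries lie in $\Sigma$. Claim 1 converts between this encoding and $Y_{J,r}$ in either direction. Erroneous entries outside $\Sigma$ are stored as zero.

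Let a drum symbol consist of $\kappa^J$ elements of $\Sigma$. Since $q^J$ divides $D$, one revolution of $D$ packets has room for $\kappa^JD/q^J\ge m^{K-J}$ tables. We keep $V_{J,r}$ in place $r\bmod m^{K-J}$, starting with the stretches that make up the prompt. Each packet copies its incoming drum symbol, except where it is writing.

Epoch $r$ consists of three revolutions.

1. Read the context of $(J,r)$ from the drum, and carry it along at offset $q^J$.
2. Convert it, run $\mathrm{Solve}_J$, and convert the result back. Also apply Claim 1 to the output of $\mathrm{Solve}_J$ with the map that repeats coordinate $m-1$ along the whole line. This gives a table equal to $v_{(r+1)m^J-1}$ almost everywhere. Realign both results to a multiple of $q^J$ and carry them along.
3. Write the new encoding to the drum.

The nearly constant table, still carried at offset $q^J$, supplies the displays of epoch $r+1$. In epoch $0$ this table is blank.

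Any $m^{K-J}+2=\Lambda m+2$ consecutive epochs span $O(\Lambda^2mN)$ packets, so they contain $O(m^{J-9})$ faults. This is fewer than $m^{J-8}$. By induction on $r$, each table is written with $O(m^{J-9})$ wrong points and gains $O(m^{J-9})$ more before its last use. It therefore decodes correctly whenever it is read, and Claim 4 applies in every epoch. The same bound holds for the number of wrong displays in each array, as required.

**Size.** Passes, folds and unfolds use $O(m)$ offsets in total, and realignment uses one more. After a call to $\mathrm{Solve}_h$, the caller retrieves its own tables from the array that preceded the call, at offset $T_h+q^h$. All these offsets are $O(m^J)$, and hence at most $N$.

A packet holds $O(m^3)$ fields of $O(\log m)$ bits. The schedule has period $T=3Dm^{K-J}$, and the current operation and point are found from $j\bmod T$ by $O(1)$ arithmetic operations. Decoding, linear maps on a line, and finding a longest chain all have circuits of size $\mathrm{poly}(m)$. ∎

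**Remark 1.** Claim 1 and the degree reduction follow the approach of Spielman (1996) and Anshu et al. (2026). Switching codes along the dimensions also appears in Breuckmann et al. (2026). Claim 2 is an easy form of the testability of product codes (Ben-Sasson and Sudan, 2006). Retrying after failed checks is familiar from interactive coding (Schulman, 1996). What we add is the recursion of Claim 4, in which the decision of what to retry is itself exposed to faults.

## 4 Step II: Fault-tolerant simulation of packet machines by Transformers

**Theorem 4.** *There are absolute constants $e_1<e_2$ such that, for every $K>e_2$ and every $w$, some geometric recurrence of order $K$ has the following property. Put $\Lambda=m^{e_1}$, $N=W/\Lambda$ and $D=W+N$, and let frame $j$ consist of the tokens $j\Lambda,\dots,(j+1)\Lambda-1$.*

*Take any packet machine of size $m^{e_0}$, reach $N$, drum length $D$ and drum width $w$, with any initial data. There is a prompt such that every run with at most $B\le m^{K-e_2}$ faults per window determines a run $(z_j)$ of the packet machine with at most $m^{e_2}B$ faults per $N$ packets. Moreover, the tokens of frame $j+1$ show the display of $z_j$, with at most $m^{e_2}B$ exceptions per window.*

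Evaluating a circuit is routine once each token is told which instruction to execute. The difficulty is to preserve the periodic instruction sequence without relying on that sequence. We do this with the following device, constructed in Appendix A.

**Claim 5 (voter).** *There is a finite rule with offsets $1,m,m^2$ that reads an input bit $u_{i-1}$ and produces an output bit $o_i$ at step $i$. There is also a bound $\tau=O(m^3)$ with the following property. If the rule is obeyed at steps $i-\tau,\dots,i$, whatever happened earlier, then $o_i$ occurs at least $m/4$ times among $u_{i-1},\dots,u_{i-\ell m}$, where $\ell=2\log_2m+3$.*

We connect voters in a cycle at geometric dilations. The next claim shows that errors cannot accumulate in such a cycle.

**Claim 6.** *Let $d,\ell\ge1$ be integers, let $A=d(8\ell)^d$, and write $\|\cdot\|=\|\cdot\|_{m^d}$. Let $X,E_0,\dots,E_{d-1}$ be sets of nonnegative integers, with subscripts read modulo $d$. Suppose that every $i\in E_a\setminus X$ has $i-km^a\in E_{a-1}$ for at least $m/4$ of the values $k=1,\dots,\ell m$. If $A^2\|X\|<m^d$, then $\|E_{d-1}\|\le A\|X\|$.*

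*Proof.* Let $\Gamma_aE$ be the set of $i$ such that $i-km^a\in E$ for at least $m/8$ of these values of $k$. Double counting gives $\|\Gamma_aE\|\le8\ell\|E\|$. Put $Q_0=X$ and $Q_a=X\cup\Gamma_aQ_{a-1}$ for $1\le a<d$. Then $\|Q_{d-1}\|\le A\|X\|$.

Put $P_a=\Gamma_a\cdots\Gamma_0Q_{d-1}$. We show that $P_{d-1}$ is empty. If $i\in P_{d-1}$, then at least $(m/8)^d$ tuples $(k_a)\in\{1,\dots,\ell m\}^d$ satisfy $i-\sum_ak_am^a\in Q_{d-1}$. Split the set of all tuples into $\ell^d$ cubes of side $m$. Each cube maps bijectively onto $m^d$ consecutive integers. Hence $(m/8)^d\le\ell^dA\|X\|$, contrary to the hypothesis.

Now we show by induction on $i$ that $i\in E_a$ implies $i\in P_a\cup Q_a$. This is clear if $i\in X$. Otherwise, at least $m/4$ of the positions $i-km^a$ lie in $P_{a-1}\cup Q_{a-1}$. For $a=0$ they all lie in $Q_{d-1}$, so $i\in P_0$. For $a>0$, at least $m/8$ of them lie in one of the two sets, so $i\in P_a\cup Q_a$. It follows that $E_{d-1}\subseteq Q_{d-1}$. ∎

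*Proof of Theorem 4.* Let $\Lambda=\lambda^2$, where $\lambda=\mathrm{poly}(m)$ is a power of $m$ chosen below.

**Storing the program.** The program is a sequence of $\Lambda$ instructions from a finite set, repeated in every frame. Put $d=K-e_1-1$. For each bit of an instruction, give every token $d$ voter fields, numbered modulo $d$.

Voter $a$ runs with its offsets multiplied by $\Lambda m^a$, and its input is the output of voter $a-1$. The largest offset is $\Lambda m^{d+1}=W$. A token executes the instruction spelled by its voters numbered $d-1$.

Each residue class modulo $\Lambda$ thus stores its own bits. Fix a class and a bit with intended value $b$, and number the tokens of the class consecutively. Voter $a$ runs separately along each progression of difference $m^a$. In the prompt, fill each such progression with the end of a long fault-free run of the voter on the constant input $b$. We regard that run as the voter's history.

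Let $E_a$ be the set of indices at which voter $a$ does not output $b$. Let $X$ consist of all $i+km^a$ with $i$ a fault, $0\le k\le\tau$ and $a<d$. Then $\|X\|_{m^d}=O(m^3B)$.

Claim 5 gives the first hypothesis of Claim 6, with $A$ polylogarithmic in $m$. The second holds when $e_2\ge e_1+5$. Summing over classes and bits, at most $\mathrm{poly}(m)B$ tokens per window execute a wrong instruction.

Call a frame *bad* if it contains a fault or a wrong instruction. At most $\mathrm{poly}(m)B$ of any $N$ consecutive frames are bad.

**Evaluating circuits.** View a frame as $\lambda$ rows of $\lambda$ tokens. Token $i$ has three further components:

- a memory bit $y_i$, by default equal to $y_{i-\lambda}$;
- an archive bit $p_i=y_{i-\lambda}$;
- a constant number of one-bit registers, by default copied from token $i-1$.

An instruction can load the memory bit into a register. It can also overwrite the memory bit with a register, with the NAND of two registers, or with $p_{i-\Lambda m^a}$ for some $0\le a\le K-e_1$. The rows are then successive states of a $\lambda$-bit memory, and each gate of a circuit takes at most three rows.

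Let $\mathcal G=\{1\}\cup\{1+m^a:0\le a\le K-e_1\}$, and reserve disjoint sets of columns $I_\gamma$ for $\gamma\in\mathcal G$. Each frame ends by writing its packet into every $I_\gamma$. Define $z_j$ to be the final content of $I_1$ in frame $j$.

The first row of frame $j$ inherits $z_{j-1}$ in $I_1$. It fetches $z_{j-1-m^a}$ into $I_{1+m^a}$ from the archive bits in the first row of frame $j-m^a$. Thus frame $j$ receives $z_{j-\gamma}$ unless one of the frames $j$, $j-\gamma$, $j-\gamma+1$ is bad.

Each frame also leaves the display of its packet in two registers. The first token of the next frame displays this value, and the other tokens of that frame repeat it.

**Arbitrary offsets.** Consecutive elements of $\mathcal G$ have ratio at most $m$. So the greedy algorithm writes any $\Delta\le N$ as a sum of $O(m)$ elements of $\mathcal G$. For each required offset $\Delta$, add $O(m)$ relay fields that forward a packet's own data along these hops.

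**The drum.** Add two $w$-bit fields with $R'_i=R_{i-W}$ and $R_i=R'_{i-1}$. At one position in each frame, an instruction exchanges $R_i$ with $w$ registers.

A symbol deposited at token $i$ reappears in the field $R$ at the tokens $i+k(W+1)$. Since $W+1\equiv1\pmod\Lambda$, it next meets an exchange when $k=\Lambda$, exactly $W+1$ frames later. Let frame $j$ deposit $\rho(z_{j-N+1})$, which it obtains by a relay. It then retrieves $\rho(z_{j-W-N})=\rho(z_{j-D})$.

**Addresses.** Put $d'=K-e_1$, so that $N=m^{d'}$. Add residues $\alpha^0_j,\dots,\alpha^{d'-1}_j$ modulo $T$ to each packet's own data, with superscripts read modulo $d'$. Let $\alpha^a_j$ be a most frequent value among
$$\alpha^{a-1}_{j-km^a}+km^a,\qquad k=1,\dots,m.$$
These values are obtained by relays. The frame evaluates $\Phi$ with $\alpha^{d'-1}_j$ in place of $j\bmod T$.

The circuit for the whole enlarged packet has size $\mathrm{poly}(m)$, with an exponent that does not depend on $\lambda$. Choose $\lambda$ large enough to hold it. This fixes $e_1$. In the prompt, place the initial packets, their correct addresses, and the relay and drum symbols in transit where the construction expects them.

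**Counting faults.** Frame $j$ obtains all its inputs and evaluates its circuit correctly unless some frame $j-\Delta$ is bad, where $\Delta$ ranges over a fixed set of $\mathrm{poly}(m)$ shifts. This set covers the frame itself, the relay hops, and the $O(\Lambda)$ tokens that carry its drum symbol. Hence the set $X'$ of indices at which this fails satisfies $\|X'\|_N\le\mathrm{poly}(m)B$.

Outside $X'$, a residue $\alpha^a_j$ can differ from $j\bmod T$ only if at least $m/2$ of its inputs are wrong. For large enough $e_2$, Claim 6 with $\ell=1$ shows that only $O(\|X'\|_N)$ of any $N$ consecutive frames use a wrong address.

Every other packet obeys the rule of the packet machine. The display statement can fail in frame $j+1$ only if frame $j$ or $j+1$ is bad. All exponents above are absolute, so a large enough $e_2$ bounds them. ∎

*Proof of Theorem 1.* Take the recurrence of Fact 1, and enlarge $\Sigma$ so that its size is a power of two. Let $m$ be the least sufficiently large power of $|\Sigma|$ with $m^K\ge s$. Then $W=\Theta(s)$.

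Apply Theorem 3 with $J=K-e_1-1$, then Theorem 4, then Fact 2. Put $e=e_2+3e_1+11$ and $B=m^{K-e}=W^{1-e/K}$. The packet machine suffers at most
$$m^{e_2}B=m^{J-10}/\Lambda^2$$
faults per $N$ packets, as Theorem 3 requires. So all but an $O(1/m)$ fraction of the tokens in each window have their intended display, which is blank or $M(x)$.

An epoch takes $O(W\Lambda)$ tokens and advances the recurrence by $W/(\Lambda m)$ steps. The intended display therefore becomes $M(x)$ after
$$O(tm\cdot\Lambda^2m+W\Lambda)=O(t\,s^{e/K})$$
tokens. ∎

## 5 The limit of fixed offsets

The adversary finds a circular coordinate that changes slowly along every offset. It then moves a boundary between the two runs around that circle.

*Proof of Theorem 2.* Let the heads attend at distances $d_1,\dots,d_K<W$, and number the generated tokens from $0$. Token $i$ depends only on tokens $i-\Delta$, where $\Delta$ is $1$ plus a sum of at most $L$ of these distances. In particular, $\Delta\le LW$.

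Let $Q$ be the largest integer with $Q^{K+1}<W$, and put $\eta=W/Q\le2W^{1-1/(K+1)}$. By the pigeonhole principle, two of the $W$ points $(a,ad_1,\dots,ad_K)\bmod W$ lie in one of $Q^{K+1}$ boxes of side $\eta$. Their difference gives $a\not\equiv0\pmod W$ such that $a,ad_1,\dots,ad_K$ are all within $\eta$ of multiples of $W$.

Put $\varphi(i)=ai\bmod W\in[W]$ and $\theta(i)=\lfloor i/(LW)\rfloor$. Define a run that takes the token $v_i$ when $\varphi(i)<\theta(i)$ and the token $u_i$ otherwise. It agrees with $u$ for $i<LW$ and with $v$ for $i\ge LW^2$.

Along a dependency, $\varphi$ moves by at most $(L+1)\eta$ around the circle, and $\theta$ changes by at most $1$. Position $i$ can be a fault only if one of its dependencies was taken from the other run. This requires $\varphi(i)$ to be within $(L+1)\eta+1$ of $0$ or of $\theta(i)$ on the circle. In a window $\theta$ takes at most two values, so the faults have $\varphi(i)$ in two arcs of length $O(L\eta)$.

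Let $g=\gcd(a,W)$, which is at most $\eta$. In a window, $\varphi$ takes each multiple of $g$ exactly $g$ times. Each arc therefore accounts for $O(L\eta+g)=O(L\eta)$ positions. ∎

## 6 Conclusion and Future Directions

A Transformer with $K$ fixed-offset heads can survive $W^{1-\Theta(1/K)}$ adversarial faults per window and no more. Geometric offsets reach this exponent while keeping constant bit-size, an $O(s)$ window and slowdown $s^{O(1/K)}$.

Three questions remain.

1. Our constant $e$ is large. What is the exact coefficient of $1/K$ in the exponent?
2. Theorem 2 requires $\Omega(\log W)$ offsets for a constant fraction of faults at bounded depth. Do $O(\log W)$ offsets suffice with a constant vocabulary?
3. Can the same window and slowdown be kept when random faults at a constant rate are added to the adversarial ones?

## References

- A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen and U. Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.
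- E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures & Algorithms* 28, 2006.
- N. P. Breuckmann, L. Golowich and U. Vazirani. Fault-tolerant quantum computation with adversarial errors. arXiv:2608.16857, 2026.
- I. Çapuni and P. Gács. A reliable Turing machine. arXiv:2112.02152, 2021.
- *Fault-tolerant quantum computation with a constant fraction of adversarial errors.* arXiv:2612.29299, 2026.
- P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.* 103, 2001.
- P. Gács and J. Reif. A simple three-dimensional real-time reliable cellular array. *J. Comput. Syst. Sci.* 36, 1988.
- T. Herman. Probabilistic self-stabilization. *Inf. Process. Lett.* 35, 1990.
- G. Itkis, C. Lin and J. Simon. Deterministic, constant space, self-stabilizing leader election on uniform rings. *WDAG*, 1995.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory* 18, 1972.
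- Q. Li, X. Mao and S.-H. Teng. Rethinking the role of positional encoding: Sliding-window Transformers without PE remain Turing complete. arXiv:2606.01532, 2026.
- Q. Li and Y. Wang. Constant bit-size Transformers are Turing complete. arXiv:2506.12027, 2025a.
- Q. Li and Y. Wang. Efficient Turing machine simulation with Transformers. arXiv:2512.00003, 2025b.
- W. Merrill and A. Sabharwal. The expressive power of Transformers with chain of thought. *ICLR*, 2024.
- J. Pérez, P. Barceló and J. Marinkovic. Attention is Turing-complete. *J. Mach. Learn. Res.* 22, 2021.
- L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory* 42, 1996.
- D. A. Spielman. Highly fault-tolerant parallel computation. *FOCS*, 1996.
- A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.

## Appendix A. Proof of Claim 5

We first build a timer that, from any state, ticks exactly once every $m$ steps after $O(m^3)$ steps. This is a form of self-stabilizing leader election, for which Itkis, Lin and Simon (1995) gave a constant-space protocol on rings of prime size. The parity argument that keeps a tick alive is borrowed from Herman (1990). Here the ring size is a power of two, and the offset $m^2$ breaks the symmetry.

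**The timer.** Position $i$ holds bits $a_i,h_i,\beta_i$ and a color $\sigma_i\in\mathbb Z_3$. We always set $\beta_i=1-\beta_{i-m^2}$. The other fields have the default values $a_i=a_{i-1}$, $\sigma_i=\sigma_{i-1}$ and $h_i=0$.

Position $i$ is *due* if $a_{i-m}=a_{i-1}$. A due position applies the first applicable rule below, where $c=\sigma_{i-m}$.

- *Clash:* if $c=\sigma_{i-1}$, set $a_i=1-a_{i-1}$ and $\sigma_i=c+1+\beta_i$.
- *Hold:* if $c=0$ and $h_{i-1}=0$, set $h_i=1$.
- *Pass:* set $a_i=1-a_{i-1}$ and $\sigma_i=c$.

A *tick* is a position with $a_i\ne a_{i-1}$. Let $f_i$ be its indicator. We consider only times at which the rule has been obeyed for at least $3m$ steps. The color then changes exactly at the ticks.

**The number of ticks.** In every case $a_i\equiv a_{i-m}+1+h_i\pmod2$. It follows that $i$ is due exactly when $f_{i-m}+h_{i-1}=1$. A due position has $f_i+h_i=1$, and any other position has $f_i=h_i=0$. Hence
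$$k=h_i+\sum_{i-m<p\le i}f_p$$
is odd, is at most $m+1$, and never increases. It drops by two when $f_{i-m}=h_{i-1}=1$, and it is otherwise unchanged.

Consider a stretch during which $k$ is constant. Number the ticks $p_1<p_2<\cdots$, and let their colors be $c_1,c_2,\dots$. Each tick returns $m$ steps later, or $m+1$ steps later if it is held, and these returns are the only ticks. A held tick passes at the next step and keeps the color $0$. Thus tick $u$ is the return of tick $u-k$, and there are two cases:

- If $c_{u-k}=c_{u-1}$, it is a clash. Then $p_u=p_{u-k}+m$ and $c_u=c_{u-1}+1+\beta_{p_u}$.
- Otherwise $c_u=c_{u-k}$. Then $p_u-p_{u-k}$ is $m+1$ if $c_u=0$, and is $m$ if not.

If $k=1$, every tick is a clash, so the ticks are exactly $m$ apart. It remains to show that a value $k\ge3$ lasts only $O(m^2)$ steps.

**Clashes cannot persist.** Suppose that there are $3km$ consecutive clashes, and put $b_u=\beta_{p_u}$. Over this range the colors have period $k-1$. So does $b_u$, since $b_u\equiv c_u-c_{u-1}-1\pmod 3$.

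We also have $p_{u+km}=p_u+m^2$, so $b_{u+km}=1-b_u$. Since $km\equiv m\pmod{k-1}$, we get $b_{u+m}=1-b_u$ for the first $km$ values of $u$.

Let $\omega$ be the odd part of $k-1$. Because $m$ is a power of two and $k-1\le m$, the number $k-1$ divides $\omega m$. A shift by $\omega m$ therefore both preserves and flips $b_u$, a contradiction.

**A non-clash forces a cancellation.** If tick $u$ is not a clash, then $c_u=c_{u-k}\ne c_{u+1-k}$. So tick $u+1$ is not a clash either, and neither is any later tick of the stretch. The colors now repeat with the odd period $k$, and consecutive colors differ. Hence all three colors occur.

Take a tick of color $0$ and the tick after it. The first returns every $m+1$ steps and the second every $m$ steps. Their gap, initially at most $m+1$, shrinks by one on each return. So the stretch ends within $O(m^2)$ further steps.

The first $3km$ ticks also take only $O(m^2)$ steps. Since $k$ takes $O(m)$ values, the timer stabilizes within $O(m^3)$ steps.

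**The voter.** The ticks divide time into rounds, which have length $m$ once the timer is stable. Add a field $x_i\in\{0,1,\bot\}$, and a finite control that is passed at offset $1$. There are two kinds of round.

- In a *loading* round, $x_i=u_{i-1}$.
- In a *halving* round, $x_i=x_{i-m}$, except that the first, third, fifth, … occurrences of each bit value in the round are replaced by $\bot$.

If both bit values were written during a round, the next round is a halving round. Otherwise the cycle ends. The output is then set to the surviving value, or to $0$ if there is none, and a loading round begins. At all other times the output is kept.

A halving round replaces each count by half of it, rounded down. So a cycle has at most $\log_2m+1$ rounds, and a genuine loading round occurs within $O(\log m)$ rounds after the timer stabilizes.

Suppose that a value $b$ was loaded fewer than $m/4$ times. Then $1-b$ was loaded more than twice as often, so it is still present when $b$ first vanishes. The output of that cycle is therefore not $b$.

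The output at time $i$ comes from the last completed cycle. That cycle loaded its inputs within the preceding $(2\log_2m+3)m$ steps. This proves Claim 5 with $\tau=O(m^3)$. ∎
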